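# Rao-Blackwellisation can destabilise a particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginalising part of the state never increases the asymptotic variance of a bootstrap particle filter with multinomial resampling. We show that it can nevertheless turn a convergent filter into one that diverges for every number of particles $N$. For detectable mixed linear/nonlinear models with bounded nonlinearities and nondegenerate Gaussian noise, we identify a matrix that governs the Rao-Blackwellised particle filter (RBPF). The error is bounded in mean square if its spectral radius is below one, and grows exponentially almost surely if it is above one. On an open set of stable systems the RBPF diverges, while the standard filter is consistent in time average, uniformly in the horizon. We also study how long marginalisation is safe. For model-generated data, positive observation densities and at most $N$ steps, the combined mean error of the RBPF in the likelihood and a bounded test function is at most a universal constant times that of the standard filter. Yet for each $\delta>0$ there is a stable linear Gaussian model in which the RBPF is lost within $N^{1+\delta}$ steps, while the standard filter has mean squared error $O(1/N)$ at all times.

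*Keywords:* Particle filtering, Rao-Blackwellised particle filter, Marginalised particle filter, Stability, Finite-sample bounds.

## 1. INTRODUCTION AND RELATED WORK

When part of the state of a model can be integrated out, a particle filter need only sample the remainder. The result is the Rao-Blackwellised particle filter (RBPF), see Doucet et al. (2000), Chen and Liu (2000) and Schön et al. (2005). It is commonly regarded as a more accurate, though more expensive, version of the standard particle filter (SPF).

The support for this view is asymptotic. Chopin (2004) ordered the asymptotic variances of the two filters. Lindsten et al. (2011) computed their difference, showed that it is nonnegative for bootstrap proposals, and suggested weighing it against the computational cost. Bon and Lee (2025) extended such orderings to a general class of model transformations. These results fix the time and let the number of particles $N$ grow, whereas a filter in operation has a fixed $N$ and runs indefinitely. The classical Rao-Blackwell theorem does not fill the gap, since the RBPF is not known to be a conditional expectation of the SPF (Robert and Roberts, 2021, Section 5).

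In this paper we show that the ordering can be reversed without limit. For mixed linear/nonlinear models with bounded nonlinearities, we give a spectral criterion for exponential divergence of the bootstrap RBPF, and we characterise the partitions of a stable system for which no sensor can cause it. We then exhibit an open set of stable systems on which the RBPF diverges for every $N$ while the SPF converges. Finally, we prove a finite-sample comparison in the other direction, for model-generated data and at most $N$ steps.

It is known that a finite particle system can escape to infinity under unstable linear dynamics, see Caffarel et al. (2024) and arXiv:2612.36283. Our divergence proof uses that mechanism. The new point is that marginalisation itself creates unstable dynamics from a stable signal. Our convergence result for nonlinear models rests on the tightness criterion of van Handel (2009). The finite-sample bounds truncate density ratios, as Chatterjee and Diaconis (2018) do for importance sampling and Golowich et al. (2026) do in upper bounds for particle filters. Johansen and Doucet (2008) showed that a different apparent improvement, full adaptation, can increase the asymptotic variance.

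Section 2 defines the filters and Section 3 the model class. The stability results are in Section 4, and Section 5 treats finite horizons. Sections 6 and 7 contain a discussion and conclusions.

## 2. BACKGROUND

### 2.1 Notation

We write $\mu(f)=\int f\,d\mu$ and $\rho(M)$ for the spectral radius of a matrix $M$, which is *stable* if $\rho(M)<1$. The letter $c$ denotes constants that may depend on the model but not on $t$ or, unless stated, on $N$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. The measurements are generated by the model, and $\mathrm E$ averages over both the model and the particles. The law of $X_{1:t}$ given $Y_{1:t}$ is denoted $\phi_t$.

### 2.2 Particle filtering

Let $U_t$ be the part of the state that is sampled. Throughout, we use bootstrap proposals and multinomial resampling at every step.

**Algorithm 1** (Particle filter). For $t=1,2,\dots$

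1. Draw $N$ paths $u^i_{1:t}$ independently from $\mu_t$. Here $\mu_1$ is the law of $U_1$. For $t\ge2$, a draw from $\mu_t$ picks a parent $j$ with probability $W^j_{t-1}$ and extends $u^j_{1:t-1}$ using the law of $U_t$ given that path and $Y_{1:t-1}$.
2. Set $W^i_t\propto p(Y_t\mid u^i_{1:t},Y_{1:t-1})$, normalised to sum to one.

### 2.3 Rao-Blackwellised particle filter

Partition $X_t=(\Xi_t,Z_t)$. The SPF is Algorithm 1 with $U_t=X_t$, and the RBPF is Algorithm 1 with $U_t=\Xi_t$. Both estimate $\phi_t(f)$ by

$$\hat f_t=\sum_i W^i_t\,\mathrm E[f(X_{1:t})\mid u^i_{1:t},Y_{1:t}].$$

We write $m^i_t=\mathrm E[X_t\mid u^i_{1:t},Y_{1:t}]$ and $\hat x_t=\sum_iW^i_tm^i_t$.

## 3. PROBLEM FORMULATION

Consider the model

$$X_{t+1}=AX_t+g(\Xi_t)+w_t,\qquad Y_t=CX_t+h(\Xi_t)+v_t, \tag{1}$$

where $X_1$, $w_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$ are independent Gaussian vectors. Subscripts $\xi$ and $z$ indicate matrix blocks.

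**Assumption 1.** The functions $g$ and $h$ are bounded and measurable, $(A,C)$ is detectable, and $Q$, $R$ and $\Pi_1=\operatorname{Cov}(X_1)$ are positive definite.

Given $\Xi_{1:t}$ and the measurements, the state is Gaussian with a deterministic covariance. Let $\Pi_t$ be its covariance given $(\Xi_{1:t-1},Y_{1:t-1})$, and $\Sigma_t=\operatorname{diag}(0,P_t)$ its covariance when $\Xi_t$ is also given. Then

$$\begin{aligned}P_t&=\Pi_{t,zz}-\Pi_{t,z\xi}\Pi_{t,\xi\xi}^{-1}\Pi_{t,\xi z},\\ K_t&=\Sigma_tC^{\mathsf T}(C\Sigma_tC^{\mathsf T}+R)^{-1},\\ \Pi_{t+1}&=A(I-K_tC)\Sigma_tA^{\mathsf T}+Q.\end{aligned}\tag{2}$$

An RBPF particle $i$ with parent $j$ evolves as

$$\begin{aligned}\bar m^i_{t+1}&=Am^j_t+g(\xi^j_t)+\eta^i_{t+1},\\ m^i_{t+1}&=\bar m^i_{t+1}+K_{t+1}\big(Y_{t+1}-C\bar m^i_{t+1}-h(\xi^i_{t+1})\big).\end{aligned}\tag{3}$$

Here the $\eta^i_{t+1}\sim\mathcal N(0,\Pi_{t+1}-\Sigma_{t+1})$ are independent, and $\xi^i_{t+1}$ is the first block of $\bar m^i_{t+1}$.

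**Lemma 1.** Under Assumption 1, $P_t$ and $K_t$ converge exponentially fast to limits $P$ and $K$.

**Proof.** See Appendix A.

Define

$$F\triangleq(I-KC)A. \tag{4}$$

The SPF is the case in which $Z_t$ is empty, so that $K=0$ and $F=A$.

Although (4) looks like the closed-loop matrix of a Kalman filter, it need not be stable. The conditional Kalman filter is stabilised by two innovations, that of $Y_t$ and that of $\Xi_t$. The RBPF simulates the second one from the particle's own prediction, so it does not correct that particle's error. Only resampling can supply the missing feedback, and a choice among $N$ Gaussian draws gives a correction of order $\sqrt{\log N}$ at most. The question is whether what remains is stable.

## 4. THE MAIN RESULTS

**Theorem 1.** Let Assumption 1 hold and consider the RBPF.

(i) If $\rho(F)<1$, then $\sup_t\mathrm E|\hat x_t-X_t|^2\le c\log(2N)$.

(ii) If $\rho(F)>1$, then for every $N$, almost surely,

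$$\lim_{t\to\infty}\frac1t\log|\hat x_t-X_t|=\lim_{t\to\infty}\frac1t\log\min_i|m^i_t-X_t|=\log\rho(F).$$

**Proof.** See Appendix A.

In particular, the SPF error is bounded in mean square whenever $A$ is stable. The next result shows which partitions preserve this property.

**Theorem 2.** Let $A$ be stable and $Q$ positive definite. Then $\rho(F)<1$ for all $C$ and all positive definite $R$, of any output dimension, if and only if $A_{\xi z}=0$. If $A_{\xi z}\ne0$, then $\rho(F)$ can be made arbitrarily large by the choice of $C$.

**Proof.** See Appendix A.

Boundedness is weaker than convergence, so it remains to show that marginalisation can destroy a filter that really works. Let $\Xi_t$ and $Z_t$ be scalar, take $b>0$ and $0<\theta\le\pi/4$, and put

$$s_t=\Xi_t\cos\theta+Z_t\sin\theta,\qquad d_t=-\Xi_t\sin\theta+Z_t\cos\theta .$$

Let $\mathcal M(b,\theta)$ be the model

$$s_{t+1}=b\,d_t+w^s_t,\qquad d_{t+1}=w^d_t,\qquad Y_t=s_t+v_t, \tag{5}$$

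with independent standard normal noises and $(s_1,d_1)\sim\mathcal N(0,\operatorname{diag}(1+b^2,1))$. It has the form (1) with $Q=I$, $R=1$ and $A^2=0$.

**Theorem 3.** Suppose that $b\sin\theta\cos\theta>2(1+\sin^2\theta)$. There is a neighbourhood of the matrices $(A,C,Q,R)$ of $\mathcal M(b,\theta)$, with $A$ stable throughout, on which the following holds for the same initial law and all bounded continuous $g$ and $h$.

(i) We have $\rho(F)>1$, so the RBPF diverges exponentially for every $N$.

(ii) The SPF satisfies $\sup_{N,t}\mathrm E|\hat x_t-X_t|^2<\infty$ and, for every bounded Lipschitz function $f$ of the current state,

$$\lim_{N\to\infty}\sup_{T\ge1}\frac1T\sum_{t=1}^T\mathrm E|\hat f_t-\phi_t(f)|=0 .$$

**Proof.** See Appendix A.

For instance, $b=8$ and $\theta=\pi/4$ give

$$A=\begin{pmatrix}-4&4\\-4&4\end{pmatrix},\qquad C=\tfrac1{\sqrt2}\begin{pmatrix}1&1\end{pmatrix},\qquad \rho(F)\ge\tfrac83 .$$

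The linear dynamics forget their initial condition in two steps, yet the RBPF error eventually grows at a rate of at least $8/3$ per step.

## 5. FINITE HORIZONS

We now ask how early the RBPF can fall behind, and temporarily drop the structure (1).

**Assumption 2.** The conditional law of $Y_t$ given $(X_{1:t},Y_{1:t-1})$ has a strictly positive density with respect to a fixed measure.

No mixing, moment or Markov condition is imposed. Let

$$L_t=\frac1{p(Y_{1:t})}\prod_{r=1}^t\frac1N\sum_ip(Y_r\mid u^i_{1:r},Y_{1:r-1})$$

be the ratio of the estimated to the true likelihood. We measure its error by

$$\mathcal E=\mathrm E\,\psi(L_T),\qquad\psi(l)=\frac{(l-1)^2}{l+1}.$$

The loss $\psi(l)$ is convex and lies within a factor two of the Hellinger loss $(\sqrt l-1)^2$. Write also $\operatorname{MSE}(f)=\mathrm E(\hat f_T-\phi_T(f))^2$.

**Theorem 4.** Under Assumption 2, for all $T\le N$ and all measurable functions $f$ of $X_{1:T}$ with values in $[0,1]$,

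$$\mathcal E_{\mathsf{RBPF}}+\operatorname{MSE}_{\mathsf{RBPF}}(f)\lesssim\mathcal E_{\mathsf{SPF}}+\operatorname{MSE}_{\mathsf{SPF}}(f).$$

In particular, $\mathcal E_{\mathsf{RBPF}}\lesssim\mathcal E_{\mathsf{SPF}}$.

**Proof.** See Appendix A.

*Remark 1.* The average over the data is needed. Let $\Xi_1$ be constant, $Z_1\sim\text{Bernoulli}(q)$ and $\Xi_2=Z_1$. Fix two measurements whose likelihood ratios for $Z_1=1$ against $Z_1=0$ are $q^{-2}$ and $q^2$. The SPF returns $L_2=1$, and the RBPF returns $L_2\le2q$, each with probability at least $1-Nq$.

### 5.1 Example: A linear Gaussian model

The RBPF can fail completely only slightly beyond the horizon of Theorem 4.

**Theorem 5.** Consider $\mathcal M(b,\theta)$, and let $f$ be a measurable function of the current state.

(i) If $|f(x)|\le1+|x|$, the SPF satisfies $\sup_t\mathrm E(\hat f_t-\phi_t(f))^2\le c/N$.

(ii) If $0\le f\le1$ and $T\le N$, then $\operatorname{MSE}_{\mathsf{RBPF}}(f)\le cT/N$.

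(iii) For every $\delta>0$ there are $b$ and $\theta$ such that, with probability tending to one as $N\to\infty$, the RBPF satisfies

$$\min_i|m^i_t-X_t|\ge2^{\,t-N^{1+\delta}}\quad\text{for all }t\ge N^{1+\delta}.$$

**Proof.** See Appendix A.

## 6. DISCUSSION

In the models of Theorem 3, the asymptotic variances favour the RBPF at every fixed time (Lindsten et al., 2011, Section 5.1). No fixed number of RBPF particles is adequate in the long run, however. A comparison of variance and cost should therefore be preceded by a check of $\rho(F)$, which requires only the Riccati recursion (2).

For a stable system, the check is passed automatically in two common cases. One is $A_{\xi z}=0$, by Theorem 2. The other is $C_z=0$, since then $F=A$. The danger arises when marginalised states both drive the sampled states and appear in the measurements. Changing the resampling scheme or schedule does not help, because our lower bound on $\min_i|m_t^i-X_t|$ never uses the weights.

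Marginalisation can also stabilise. Suppose that $A_{\xi z}=0$, $A_{\xi\xi}$ is stable, $\rho(A_{zz})>1$ and $(A_{zz},C_z)$ is detectable. The proof of Theorem 2 then gives $\rho(F)<1<\rho(A)$, so it is the SPF that diverges.

We have not treated $\rho(F)=1$, unbounded nonlinearities or other proposals. Theorem 1(i) gives boundedness only, and the constant in Theorem 4 is not optimised.

## 7. CONCLUSIONS

Rao-Blackwellisation changes the error dynamics of a particle filter as well as its variance. On model-generated data and for at most $N$ steps, it costs at most a constant factor in the sense of Theorem 4. Over longer periods it can make a convergent filter diverge exponentially. For the models (1), the matrix $F$ decides whether the RBPF diverges, except in the boundary case $\rho(F)=1$.

## Appendix A. PROOFS

**Proof of Lemma 1.** Put $\bar A=A_{zz}-Q_{z\xi}Q_{\xi\xi}^{-1}A_{\xi z}$ and $\bar Q=Q_{zz}-Q_{z\xi}Q_{\xi\xi}^{-1}Q_{\xi z}>0$. After decorrelating the two blocks of $w_t$, we see that $P_t$ is the prediction covariance of a Kalman filter with dynamics $(\bar A,\bar Q)$, output matrix $(C_z;A_{\xi z})$ and output noise $\operatorname{diag}(R,Q_{\xi\xi})$. In particular $P_t\ge\bar Q$ for $t\ge2$.

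An unobservable eigenvector $z$ of this system gives the unobservable eigenvector $(0,z)$ of $(A,C)$, with the same eigenvalue. Hence the system is detectable. For a detectable system with positive definite noises, the Riccati recursion converges exponentially fast to its stabilising solution (Kailath et al., 2000, Chapter 14). ∎

**Proof of Theorem 1.** Let $e^i_t=m^i_t-X_t$ and $F_t=(I-K_tC)A$. By (1) and (3),

$$e^i_{t+1}=F_{t+1}e^j_t+(I-K_{t+1}C)(\eta^i_{t+1}-w_t)+K_{t+1}v_{t+1}+\beta^i_t, \tag{A.1}$$

where $|\beta^i_t|\le c$. Let $\mathcal F_t$ be generated by the states, measurements and particles up to time $t$. The sum of the last three terms is bounded in norm, for all $i$, by a variable $\zeta_t$. We may take the $\zeta_t$ to be i.i.d., with $\zeta_t,\zeta_{t+1},\dots$ independent of $\mathcal F_t$ and $\mathrm E\zeta_t^2\le c\log(2N)$.

For each $r>\rho(F)$, Lemma 1 gives $\|F_k\cdots F_{t+1}\|\le cr^{k-t}$. Following the lines of descent,

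$$\max_i|e^i_t|\le c\Big(r^{t-1}\max_i|e^i_1|+\sum_{k<t}r^{t-1-k}\zeta_k\Big).$$

This proves (i) and the upper bounds in (ii). From here on $N$ is fixed and constants may depend on it.

*An unstable coordinate.* Let $\ell$ be a complex left eigenvector of $F$ whose eigenvalue satisfies $|\lambda|=\rho(F)>1$. As in Levinson's method of asymptotic integration, set

$$\ell_t=\lim_{k\to\infty}\lambda^{-(k-t)}\ell F_k\cdots F_{t+1}.$$

We have $\|F_k-F\|\le c\vartheta^k$ with $\vartheta<1$, so successive terms differ by at most $c\vartheta^k(r/|\lambda|)^{k-t}$. Taking $r$ close to $|\lambda|$ shows that the limit exists and that $\ell_t\to\ell$. Moreover $\ell_{t+1}F_{t+1}=\lambda\ell_t$.

Hence $D_t=\min_i|\ell_te^i_t|$ satisfies $D_{t+1}\ge|\lambda|D_t-c\zeta_t$, and so

$$D_{t+k}\ge|\lambda|^k(D_t-S_t),\qquad S_t=c\sum_{k\ge0}|\lambda|^{-k-1}\zeta_{t+k}.$$

The variable $S_t$ is independent of $\mathcal F_t$ and its law does not depend on $t$. Choose $B$ with $\mathrm P(S_t<B)\ge1/2$. The event $E=\{\liminf_t|\lambda|^{-t}D_t>0\}$ then has $\mathrm P(E\mid\mathcal F_t)\ge1/2$ on $\{D_t\ge B\}$.

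*Escape.* Condition on $\mathcal F_t$, the parents, the $\eta^i_{t+1}$ and $v_{t+1}$. The matrix $I-KC$ is invertible, since its determinant is $\det R/\det(C\Sigma C^{\mathsf T}+R)$ with $\Sigma=\operatorname{diag}(0,P)$. For large $t$, the real or imaginary part of $\ell_{t+1}(I-K_{t+1}C)w_t$ is therefore a centred Gaussian with variance bounded away from zero.

By (A.1), $D_{t+1}<B$ forces this variable into a union of $N$ given intervals of length $2(B+c)$. That union has no more mass than the centred interval of length $2N(B+c)$. Thus $\mathrm P(D_{t+1}\ge B\mid\mathcal F_t)\ge p$ for some $p>0$ and all large $t$. It follows that $\mathrm P(E\mid\mathcal F_t)\ge p/2$, and Lévy's zero-one law gives $\mathrm P(E)=1$.

*The weighted mean.* At each step all particles have the same parent with conditional probability $\sum_i(W^i_t)^N\ge N^{1-N}$. By the Borel–Cantelli lemma, almost surely this happens within $[t-c\log t,t]$ for all large $t$. By (A.1), $\max_{i,j}|e^i_t-e^j_t|$ then grows at most polynomially. So $|\hat x_t-X_t|$ has the same exponential rate as the particles. ∎

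**Proof of Theorem 2.** Write $K=(0;k)$. If $A_{\xi z}=0$, then $F$ is block triangular with diagonal blocks $A_{\xi\xi}$ and $(I-kC_z)A_{zz}$. The first is stable because $A$ is. The second is stable because $k$ is the stationary Kalman gain for $(A_{zz},C_z,\bar Q,R)$.

If $A_{\xi z}\ne0$, take $C_z=I$ and $R=I$. Then $k=P(P+I)^{-1}$ is invertible and, by (2), does not depend on $C_\xi$. With $C_\xi=\kappa k^{-1}A_{\xi z}^{\mathsf T}$,

$$\operatorname{tr}F=\operatorname{tr}A-\operatorname{tr}(kA_{zz})-\kappa\operatorname{tr}(A_{\xi z}^{\mathsf T}A_{\xi z}),$$

which is unbounded in $\kappa$. ∎

**Proof of Theorem 3.** (i) Here $k=PC_z/(R+C_z^2P)$ and $P\ge\bar Q$, so

$$2\rho(F)\ge|\operatorname{tr}F|\ge\frac{\bar Q\,|C_z|\,|(CA)_z|}{R+C_z^2\bar Q}-|\operatorname{tr}A|.$$

The right side is continuous in the matrices. At $\mathcal M(b,\theta)$ it equals $b\sin\theta\cos\theta/(1+\sin^2\theta)>2$. At that point $F$ has rank one, so this number is also a lower bound for $\rho(F)$.

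(ii) Rescale $Y_t$ so that $R=1$. Put $s=Cx$, and let $d$ be a linear form whose process noise $w^d$ is standard normal and independent of the noise $w^s$ of $s$. These forms can be chosen continuously, agreeing with (5) at $\mathcal M(b,\theta)$. Use the norm $|x|^2=s^2+d^2$. Given $0<\varepsilon<1/2$, on a small enough neighbourhood the linear part of the dynamics satisfies

$$|s(Ax)|\le(b+1)|d|+\varepsilon|s|,\qquad|d(Ax)|\le\varepsilon|x|.$$

Below, $c_0$ depends only on $b$, while $c_1$ may also depend on $g$, $h$ and $\varepsilon$. Neither depends on $N$ or $t$.

Let $\phi^N_t$ be the weighted empirical law of the current SPF particles. Let $\langle\cdot\rangle$ denote the unweighted average over particles, and let $r^i=Y_t-s^i_t$. With $\kappa=1/8$, define

$$j_t=\mathrm E\langle r^2\rangle,\qquad D_t=\mathrm E\,\phi^N_t(d^2),\qquad\Lambda_t=\mathrm E\log\phi^N_t(e^{\kappa|x|^2}).$$

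Jensen's inequality gives $\kappa\,\mathrm E\phi_t^N(|x|^2)\le\Lambda_t$. Since $\mathrm EY_t^2$ is bounded,

$$j_{t+1}\le c_0(D_t+\varepsilon^2\Lambda_t)+c_1. \tag{A.2}$$

At time $t+1$ the weights are $W\propto e^{-\chi}$ with $\chi=(r-h)^2/2$. Writing $\mathrm{KL}$ for relative entropy,

$$\mathrm{KL}(W\,|\,\text{uniform})+W(\chi)=-\log\langle e^{-\chi}\rangle\le\langle\chi\rangle\le\langle r^2\rangle+c_1. \tag{A.3}$$

Let $\tilde x$ denote the parent state. Each particle satisfies

$$\kappa s^2\le\chi+Y_{t+1}^2+c_1,\qquad d^2\le3\varepsilon^2|\tilde x|^2+3(w^d)^2+c_1.$$

Insert these bounds in $\phi^N_{t+1}(e^{\kappa|x|^2})=\langle e^{-\chi+\kappa|x|^2}\rangle/\langle e^{-\chi}\rangle$. Using (A.3), Jensen's inequality and $3\kappa<1/2$, we get

$$\Lambda_{t+1}\le j_{t+1}+3\varepsilon^2\Lambda_t+c_1. \tag{A.4}$$

To bound $D_{t+1}$ we apply the entropy inequality $W(\varphi)\le\mathrm{KL}(W|W')+\log W'(e^\varphi)$ twice.

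First take $W'$ uniform and $\varphi=\kappa|\tilde x|^2$. This gives $\kappa\,\mathrm EW(|\tilde x|^2)\le j_{t+1}+\Lambda_t+c_1$.

Then take $W'\propto e^{-r^2/2}$ and $\varphi=\kappa(w^d)^2$. The noises $w^d$ are independent of $W'$, so $\mathrm E\log W'(e^\varphi)\le c_0$. By (A.3), applied also with $h=0$, both $W(r^2)$ and $W'(r^2)$ are at most $4\langle r^2\rangle+c_1$. Hence

$$\mathrm{KL}(W|W')\le\mathrm{KL}(W|W')+\mathrm{KL}(W'|W)=(W-W')(rh-h^2/2)\le c_1\big(1+\langle r^2\rangle^{1/2}\big).$$

Together these yield

$$D_{t+1}\le c_0\varepsilon^2(j_{t+1}+\Lambda_t)+c_1\big(1+j_{t+1}^{1/2}\big). \tag{A.5}$$

The square root can be absorbed into the term $\varepsilon^2j_{t+1}$ by enlarging the constants. By (A.2), (A.4) and (A.5), the quantity $V_t=D_t+\varepsilon\Lambda_t$ satisfies $V_{t+1}\le c_0\varepsilon V_t+c_1$. The argument for (A.4) bounds $V_1$ uniformly in $N$. Choosing $\varepsilon<1/c_0$ gives $\sup_{N,t}\mathrm E\phi^N_t(|x|^2)<\infty$, which proves the first claim.

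The second claim follows from a theorem of van Handel (2009). Suppose that the signal is Feller and converges in total variation to a unique invariant law from every starting point. Suppose also that the observation density is strictly positive, and bounded and continuous in the state. If the measures $\mathrm E\phi^N_t$ form a tight family, then the expected time-averaged bounded-Lipschitz error of the bootstrap filter tends to zero as $N\to\infty$, uniformly in the horizon.

We have just proved tightness. The other conditions hold because $A$ is stable, $g$ and $h$ are bounded and continuous, and the noises are nondegenerate Gaussian. ∎

For Theorem 4 we need a two-sided estimate. Let $\pi_t$ be the law of $U_{1:t}$ given $Y_{1:t-1}$, and put

$$H_t(u_{1:t})=\frac{p(Y_{t:T}\mid u_{1:t},Y_{1:t-1})}{p(Y_{t:T}\mid Y_{1:t-1})},\qquad B^\kappa_t=\frac1N\sum_{r\le t}H_r\mathbf 1\{H_r>\kappa\},$$

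$$\mathcal A=\frac1N\sum_{t=1}^T\mathrm E\,\pi_t(\psi(H_t)),\qquad\mathcal B_\kappa=\mathrm E\min\{1,B^\kappa_T(U_{1:T})\}.$$

**Lemma 2.** Under Assumption 2 and for $T\le N$, either filter satisfies $\mathcal A+\mathcal B_8\lesssim\mathcal E\lesssim\mathcal A+\mathcal B_{16}$.

**Proof.** Let $\nu_t$ be the unweighted empirical law of the paths $u^i_{1:t}$. Let $\mathcal H_t$ be generated by $Y_{1:T}$ and the particles up to time $t$. For a nonnegative function $k$ of $u_{1:t}$ and $Y_{1:T}$, Bayes' rule and the usual unbiasedness identity (Del Moral, 2004) give

$$\begin{aligned}\mathrm E[L_{t-1}\mu_t(k)\mid Y_{1:T}]&=\pi_t(k),\\ \pi_t(H_tk)&=\mathrm E[k(U_{1:t})\mid Y_{1:T}],\\ L_t\mu_{t+1}(H_{t+1}k)&=L_{t-1}\nu_t(H_tk).\end{aligned}\tag{A.6}$$

Thus $M_t=L_{t-1}\nu_t(H_t)$ is an $\mathcal H_t$-martingale from $M_0=1$ to $M_T=L_T$. Because the data come from the model, $L_t$ is also a martingale, in the filtration that reveals measurements and particles sequentially. In particular $\mathrm E\psi(M_t)\le\mathcal E$ and $\mathrm E\psi(L_t)\le\mathcal E$. Note also that $\psi(l)=l-3+4\Phi(l)$ with $\Phi(l)=1/(1+l)$, so $\mathcal E=4\,\mathrm E\Phi(L_T)-2$.

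*Upper bound.* Let $J_t=\mathbf 1\{B^{16}_t\le1\}$ and $M'_t=L_{t-1}\nu_t(H_tJ_t)\le M_t$, with $M_0'=1$. By (A.6),

$$M'_t=M'_{t-1}-\delta_t+\Delta_t,\qquad\Delta_t=L_{t-1}(\nu_t-\mu_t)(H_tJ_t),$$

where $\delta_t\ge0$ is $\mathcal H_{t-1}$-measurable and $\sum_t\mathrm E\delta_t=\mathrm P(B_T^{16}>1)\le\mathcal B_{16}$. The conditional variance of $\Delta_t$ is at most $L_{t-1}^2\mu_t((H_tJ_t-1)^2)/N$, and pointwise

$$(HJ-1)^2\le17\psi(H)+H^2\mathbf 1\{H>16\}J+2H(1-J).$$

Let $\sigma$ be the first time that $L_t>11$. From (A.6) and $T\le N$,

$$\sum_t\mathrm E[\Delta_t^2;\,t\le\sigma]\le11(17\mathcal A+3\mathcal B_{16}).$$

The function $\Phi$ is decreasing, with $0\le\Phi\le1$, $|\Phi'|\le1$ and $\Phi''\le2$. Taylor's formula therefore gives

$$\mathrm E\Phi(L_T)\le\mathrm E\Phi(M'_{\sigma\wedge T})+\mathrm P(\sigma\le T)\le\tfrac12+\mathcal B_{16}+11(17\mathcal A+3\mathcal B_{16})+\mathrm P(\sigma\le T).$$

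By Doob's inequality, $\mathrm P(\sigma\le T)\le\mathcal E/\psi(11)\le\mathcal E/8$. Absorbing this term into the left side proves the upper bound.

*Lower bound.* Let $G_t\in\mathcal H_{t-1}$ be the event that $L_r$ and $M_r$ lie in $[1/2,2]$ for all $r<t$. Outside this interval $1+l\le9\psi(l)$. Optional stopping for each of the two martingales gives

$$\mathrm E[1+L_T;\,G_T^c]\le18\,\mathcal E. \tag{A.7}$$

Put $\bar H_t=\mu_t(H_t)=M_{t-1}/L_{t-1}$, which lies in $[1/4,4]$ on $G_t$. Reveal the particles at time $t$ one by one. Particle $i$ moves the martingale $M$ from a value $x\ge0$ by $\Delta=L_{t-1}(H_t(u^i_{1:t})-\bar H_t)/N$, and

$$\psi(x+\Delta)-\psi(x)-\psi'(x)\Delta\ge\frac{4\Delta^2}{(1+x)^2(1+x+|\Delta|)}.$$

The right side is convex in $x$. Given $\mathcal H_{t-1}$, the variable $x$ is independent of $\Delta$ and has mean $M_{t-1}$, which is at most $2$ on $G_t$. Applying Jensen's inequality and summing over $i$ and $t$ yields

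$$\sum_t\mathrm E\left[L_{t-1}\,\mu_t\!\left(\frac{(H_t-\bar H_t)^2}{N+|H_t-\bar H_t|}\right);G_t\right]\lesssim\mathcal E. \tag{A.8}$$

By (A.6), $\mathcal A=N^{-1}\sum_t\mathrm E[L_{t-1}\mu_t(\psi(H_t))]$. On $G_t$,

$$\frac{\psi(H_t)}N\lesssim\frac{(H_t-\bar H_t)^2}{N+|H_t-\bar H_t|}+\frac{\psi(M_{t-1})+\psi(L_{t-1})}N .$$

On $G_t^c$ we use

$$L_{t-1}\mu_t(\psi(H_t))\le L_{t-1}+M_{t-1}\le6+\psi(L_{t-1})+\psi(M_{t-1}).$$

With (A.7), (A.8) and $T\le N$, these bounds give $\mathcal A\lesssim\mathcal E$.

Finally, $\mathcal B_8=\mathrm E[L_{T-1}\nu_T(H_T\min\{1,B^8_T\})]$. The contribution of $G_T^c$ is bounded by (A.7). On $G_T\subset G_t$, use $\min\{1,B_T^8\}\le\sum_tk_t$ with $k_t=\min\{1,H_t/N\}\mathbf 1\{H_t>8\}$. Conditioning the $t$th term on $\mathcal H_{t-1}$ gives

$$\mathcal B_8\le18\,\mathcal E+\sum_t\mathrm E[L_{t-1}\mu_t(H_tk_t);G_t].$$

On $G_t$, $H_t>8$ implies $H_t/2\le H_t-\bar H_t\le H_t$. The sum is therefore at most eight times the left side of (A.8). ∎

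**Proof of Theorem 4.** A superscript $m$ marks the RBPF quantities. The function $H^m_t$ is the conditional mean of $H_t$ given $\xi_{1:t}$ under $\pi_t$, so $\mathcal A^m\le\mathcal A$ by convexity.

Given $\mathcal G_t=\sigma(\Xi_{1:t},Y_{1:T})$, the true $Z_{1:t}$ has density $H_t/H^m_t$ with respect to its conditional law under $\pi_t$. Hence $E_t=\{H_t>H^m_t/2\}$ has $\mathrm P(E_t\mid\mathcal G_t)\ge1/2$.

Let $\beta_t$ be the increments of $\min\{1,B_t^{16,m}\}$ along the true path. They are $\mathcal G_t$-measurable, and $\beta_t\le2H_t\mathbf 1\{H_t>8\}/N$ on $E_t$. Therefore

$$\mathcal B^m_{16}=\mathrm E\sum_t\beta_t\le2\,\mathrm E\sum_t\beta_t\mathbf 1_{E_t}\le4\,\mathcal B_8 .$$

Lemma 2 now gives $\mathcal E_{\mathsf{RBPF}}\lesssim\mathcal E_{\mathsf{SPF}}$.

To include $f$, append to $Y_T$ a binary measurement that equals one with probability $(1+2f(X_{1:T}))/4$. For either filter, this multiplies $L_T$ by a factor $\varrho\in[1/3,3]$. Given the original data and the particles, $\varrho$ has mean one and variance $\asymp(\hat f_T-\phi_T(f))^2$.

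Jensen's inequality gives $\mathcal E\le\mathrm E\psi(L_T\varrho)$. Together with the identity

$$\sqrt{L_T\varrho}-1=\sqrt\varrho\,(\sqrt{L_T}-1)+(\sqrt\varrho-1),$$

this shows that $\mathrm E\psi(L_T\varrho)\asymp\mathcal E+\operatorname{MSE}(f)$. It remains to apply the first part to the extended model. ∎

**Proof of Theorem 5.** In (5) the measurements are i.i.d. $\mathcal N(0,b^2+2)$. At every time, the predictive law of the state is the stationary law $\pi$.

(i) The exact filter has density $H=p(Y_t\mid s)/p(Y_t)$ with respect to $\pi$. Put $\chi=\pi(H^2)\ge1$, a function of $Y_t$. The Gaussian integral $\mathrm E\chi$ equals $b^2+2$, and it remains finite when polynomials in $(x,Y_t)$ are inserted.

Let $p_j$ be the fraction of particles at time $t$ with parent $j$, and let $\omega_t=\sum_jp_j^2$. At $t=1$ each particle is its own family. The coordinates $d^j_{t-1}$ are i.i.d. and independent of the weights $W_{t-1}$. So, given the parent indices $a$ and $Y_t$, each particle has law $\pi$ and different families are independent. Also, $Y_t$ is independent of $a$.

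Write $S=\langle H\rangle=\sum_jp_j\bar H_j$, where $\bar H_j$ is the average of $H$ over family $j$. Independent nonnegative variables $V_j$ satisfy

$$\mathrm P\Big(\sum V_j\le\sum\mathrm EV_j-x\Big)\le\exp\Big(-\frac{x^2}{2\sum\mathrm EV_j^2}\Big)$$

(Maurer, 2003). Hence

$$\mathrm P(S<\tfrac12\mid a)\le\mathrm E\big[e^{-1/(8\omega_t\chi)}\mid a\big].$$

The function $e^{-1/(8\omega\chi)}/\omega$ is at most $8\chi$ and tends to zero as $\omega\to0$. By dominated convergence there is $\omega_0>0$ such that the last probability is at most $\omega_t/2$ when $\omega_t\le\omega_0$.

If $\omega_t>\omega_0$, then some $p_j>\omega_0$. For a small fixed $\eta>0$,

$$\mathrm P(S<\omega_0\eta\mid a)\le\mathrm P(\bar H_j<\eta\mid a)\le2\,\mathrm P(H<2\eta)\le\omega_0/2 .$$

In both cases $\mathrm P(S<\eta_0\mid a)\le\omega_t/2$, where $\eta_0=\min\{1/2,\omega_0\eta\}$. Since $\sum_i(W^i_t)^2=\langle H^2\rangle/(NS^2)\le1$,

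$$\mathrm E\omega_{t+1}\le\frac1N+\mathrm E\sum_i(W^i_t)^2\le\frac1N+\frac{\mathrm E\chi}{N\eta_0^2}+\frac{\mathrm E\omega_t}2 .$$

Thus $\sup_t\mathrm E\omega_t\le c/N$.

With $\bar f=f-\phi_t(f)$, the error is $\langle H\bar f\rangle/S$. Its mean square on $\{S\ge1/2\}$ is at most $4\,\mathrm E\omega_t\,\mathrm E\pi(H^2\bar f^2)\le c/N$.

On $\{S<1/2\}$, put $r=Y_t-s$ and use $W_t(r^2)\le\langle r^2\rangle$. The squared error is at most $c(1+Y_t^2+\langle r^2\rangle+W_t(d^2))$, and the last term has conditional mean one given $Y_t$ and the $s^i_t$.

For a particle $i$ in family $j$, the event $\{S<1/2\}$ is contained in $\{S-p_j\bar H_j<1/2\}$. Given $(a,Y_t)$, the latter is independent of $r^i$ and has probability at most $16\omega_t\chi$. This follows from Chebyshev's inequality if $p_j\le1/4$, and is trivial otherwise. The remaining contribution is therefore at most $c\,\mathrm E\omega_t\,\mathrm E[\chi(1+Y_t^2)]\le c/N$.

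(ii) For the SPF,

$$H_t=\frac{p(Y_t\mid s_t)}{p(Y_t)}\cdot\frac{p(Y_{t+1}\mid d_t)}{p(Y_{t+1})},$$

with the second factor absent at $t=T$. Hence $\mathrm E\pi_t(H_t^2)\le(b^2+2)^2$, and $\mathcal A+\mathcal B_{16}\le cT/N$. The claim follows from Lemma 2, part (i) and Theorem 4.

(iii) Put $\sigma=\sin\theta$, $\gamma=\cos\theta$ and $b=\sigma^{-2}$. Let $p_t=\operatorname{Var}(Z_t\mid\Xi_{1:t},Y_{1:t})$. In the coordinates $(s,d)$, (2) gives $\Pi_t=\operatorname{diag}(V_t,1)$, where

$$V_1=1+b^2,\qquad V_{t+1}=1+b^2\gamma^2p_t,\qquad 1/p_t=1+\sigma^2/V_t .$$

It also gives $\eta^i_t=(V_t\gamma,-\sigma)\zeta^i_t/\sqrt{V_t\gamma^2+\sigma^2}$, with $\zeta_t^i$ standard normal.

Let $D^i_t$ be the $d$-coordinate of $m^i_t$. For $t\ge2$, (3) becomes

$$D^i_t=\lambda_t(Y_t/b-z^i_t)+\eta^{d,i}_t,\qquad z^i_t=D^j_{t-1}+\alpha_t\zeta^i_t, \tag{A.9}$$

where

$$\lambda_t=b\gamma\sigma p_t\le b\sigma,\qquad\alpha_t=\frac{V_t\gamma}{b\sqrt{V_t\gamma^2+\sigma^2}},\qquad|\eta^{d,i}_t|\le\sigma|\zeta^i_t|.$$

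The weights are proportional to $\exp(-(Y_t-bz^i_t)^2/2S_t)$, with $S_t=1+\sigma^2P_t\in[1,2]$. The measurement $Y_t$ is independent of the $z^i_t$ and of the past of the filter.

As $\sigma\to0$, we have $\alpha_t\to1$ and $\sigma\lambda_t\to1$ uniformly in $t$. Choose $\varepsilon\le1/10$ with $\varepsilon^2+(1+3\varepsilon)^2<1+\delta$. Then fix $\sigma\le\varepsilon/4$ so small that $\alpha_t\le1+\varepsilon$ and $\lambda_t\ge10/\varepsilon$.

Put $\ell=\sqrt{2\log N}$. Call a step *calm* if $\max_i|\zeta^i_t|\le\ell$, which has probability tending to one. Say that the filter has *escaped* if $\min_i|D^i_t|\ge4\ell$. By (A.9), a calm step with $\min_i|Y_t/b-z^i_t|\ge\varepsilon\ell/2$ produces an escape. Suppose that step $t$ is calm, and distinguish two cases.

*Case 1: all $|z^i_t|\ge\varepsilon\ell$.* The event $|Y_t/b|\le\varepsilon\ell/2$ has probability tending to one, and it produces an escape.

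*Case 2: some $|z^i_t|<\varepsilon\ell$.* With probability at least $N^{-\varepsilon^2-o(1)}$, that particle has $|Y_t-bz^i_t|\le1$. Every particle with residual above $3\ell$ then has weight $O(N^{-9/2})$, so with probability tending to one none of them is selected. All parents at step $t+1$ then satisfy $|D^j_t|\le4\sigma\ell\le\varepsilon\ell$. If that step is calm, all $|z^i_{t+1}|\le(1+2\varepsilon)\ell$. The event $Y_{t+1}/b\ge(1+3\varepsilon)\ell$ has probability at least $N^{-(1+3\varepsilon)^2-o(1)}$, and it produces an escape.

Thus, whatever the past, two consecutive steps contain an escape with probability at least $N^{-\varepsilon^2-(1+3\varepsilon)^2-o(1)}$. The first escape time $\tau$ is therefore at most $N^{1+\delta}$ with probability tending to one.

With probability tending to one, we also have $|Y_{\tau+k+1}|/b\le2^k\ell/2$ and $\max_i|\zeta^i_{\tau+k+1}|\le2^k\ell$ for all $k\ge0$. Induction in (A.9) then gives $\min_i|D^i_{\tau+k}|\ge4\ell\,2^k$. Finally, $|d_t|\le\ell\,2^{t-N^{1+\delta}}$ for all $t\ge N^{1+\delta}$ with probability tending to one, which proves the claim. ∎
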